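\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparsity versus adaptivity for generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jambulapati, Lee, Liu, and Sidford reduced high-accuracy optimization of certain generalized linear models, including $\ell_p$ regression for $1<p\le 2$, to polylogarithmically many sparse instances. We determine which convex losses $f$ admit a reduction of this kind, in the following communication model. The rows of an $n$-dimensional instance are split between two parties with unlimited local computation. They know the gradient at the starting point and a bound on its error, and they exchange $R$ messages, each containing at most $s$ rows and $s$ bits.

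Polylogarithmically many messages of size $n^{O(1)}$ suffice if and only if $f''$ is a doubling measure. In that case, let $p$ be the growth exponent of the second differences of $f$. For $n\le s\le n^{p/2}$, we show that the optimal tradeoff, at the level of exponents of $n$, is
\[
s=(n/R^3)^{p/2}.
\]
For $\ell_p$ regression with $p>2$, this is tight up to logarithmic factors and needs no side information. For all remaining convex losses, including the $\ell_1$, Huber, hinge, and logistic losses, messages of polynomial size force $R\ge n^{1/3-o(1)}$. The lower bounds also hold for multi-pass streaming algorithms.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a \emph{generalized linear model} (GLM) with a convex loss $f:\R\to\R$ and a linear term,
\begin{equation}\label{eq:glm}
F(x):=\ip gx+\sum_{i=1}^m w_i\,f(\ip{a_i}x-b_i),\qquad x\in\R^n .
\end{equation}
Here $w_i>0$, and we call $(a_i,b_i,w_i)$ a \emph{row}. When $m$ is much larger than $n$, one would like to minimize $F$ while handling only a few rows at a time.

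Jambulapati, Lee, Liu, and Sidford \cite{JLLS} do this by combining sparsification with iterative refinement \cite{AKPS}. At each step they replace the Bregman divergence of $F$ by a weighted sum of $\tO(n)$ of its terms, and after $\tO(1)$ steps they have a high-accuracy solution.\footnote{The notation $\tO(\cdot)$ hides powers of $\log(m/\e)$, where $\e$ is the accuracy. The constants and the powers may depend on the loss and on the exponent $p$ introduced below.} Their hypotheses make the divergences of $f$ roughly symmetric, superlinear, and at most quadratic. This covers $\ell_p$ regression for $1<p\le2$. It excludes $\ell_p$ regression for $p>2$ and logistic regression. It also excludes high-accuracy Huber regression, even though they construct near-linear sparsifiers for the Huber loss itself.

Lower bounds for sparsifiers do not explain these exclusions. For $p>2$, a sparsifier may need about $n^{p/2}$ terms \cite{BLM}, and a one-way sketch may need about $n^{p/2}$ bits \cite{LWW}. But an optimization algorithm chooses its rows adaptively, and it needs to be accurate only at the points it visits. Indeed, $\ell_p$ regression can be solved with $\tO(n^{(p-2)/(3p-2)})$ least-squares problems \cite{JLS}, each of which has a near-linear sparsifier. This leaves two questions. For which losses do a few adaptively chosen sparse instances suffice? And how much sparsity does each additional round buy?

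We answer the first question for every convex loss, in a model that places no restriction on how the sparse instances are chosen. We answer the second for all losses for which the first answer is positive.

\subsection{The model and main results}

We divide the rows between two parties and charge for what passes between them. As in \cite{KLMY}, a data point is transmitted at unit cost. Throughout, $f$ is not affine, $f'$ is its right derivative, $m\ge n\ge2$, and the vectors $a_i$ span $\R^n$.

\begin{definition}[Protocols]\label{def:model}
The rows of \eqref{eq:glm} are partitioned between Alice and Bob. Both know $f,m,n,g$, the vector $\nabla F(0):=g+\sum_iw_if'(-b_i)a_i$, a finite positive number $\Gamma\ge F(0)-\inf F$, and $\e\in(0,\frac12)$. They send messages alternately. A message has \emph{size} $s\ge1$ if it consists of at most $s$ of the sender's rows and at most $s$ bits. Local computation and shared randomness are free. A protocol \emph{solves} the instance if, with probability at least $2/3$, Alice outputs $x$ with $F(x)\le\inf F+\e\Gamma$.
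\end{definition}

The complexity of this problem is governed by the second differences
\[
\Delta_z(t):=f(z+t)+f(z-t)-2f(z).
\]
Each $\Delta_z$ is even, convex, and nonnegative.

\begin{definition}[Growth]
The loss $f$ has \emph{growth $p$} if there is a constant $C$ such that
\[
\Delta_z(\lambda t)\le C\lambda^p\Delta_z(t)\qquad\text{for all }z,t\in\R\text{ and }\lambda\ge1 .
\]
Let $p(f)$ be the infimum of all such $p$, with $p(f)=\infty$ if there is none.
\end{definition}

The second derivative $f''$ is a nonnegative measure. It is \emph{doubling} if $f''(2I)\le Cf''(I)$ for all intervals $I$ of positive length, where $2I$ has the same center as $I$ and twice its length. Lemma~\ref{lem:doubling} shows that $p(f)\ge2$, and that $p(f)$ is finite exactly when $f''$ is doubling.

Our two main theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}[Upper bound]\label{thm:upper}
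Let $f$ be a convex loss with growth $p\ge2$. For every $R\ge1$, there is a protocol that solves all instances with $\tO(R)$ messages of size
\[
\tO\big(n+(n/R^3)^{p/2}\big).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $f$ be a convex loss. Suppose that a protocol with $R$ messages of size $s$ solves all $n$-dimensional instances with $\e=1/200$.
\begin{enumerate}
\item[(a)] Let $p\ge3/2$, and suppose that $f$ does not have growth $p$, or that $f(z)=|z|^p$. Then
\[
s\ge c_p\Big(\frac{n}{R^3\log^7n}\Big)^{p/2},
\]
even if the protocol need only handle instances with $m=O_p(n+n^{p/2})$.
\item[(b)] There is a universal $c>0$ such that if $f''$ is not doubling and $R^3\log^7n\le cn$, then $s\ge c\exp\big(c(n/R^3)^{1/7}\big)$. Here $m$ is unrestricted.
\end{enumerate}
\end{theorem}

To combine them, let $\rho_f(\sigma)$ be the infimum of all $\rho\ge0$ such that $\tO(n^\rho)$ messages of size $\tO(n^\sigma)$ suffice for the loss $f$.

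\begin{corollary}[Classification of convex losses]\label{cor:class}
Let $f$ be a convex loss and $\sigma\ge1$. If $f''$ is doubling, then
\[
\rho_f(\sigma)=\frac13\max\Big\{0,\ 1-\frac{2\sigma}{p(f)}\Big\}.
\]
Otherwise $\rho_f(\sigma)\ge1/3$. Moreover, $\tO(1)$ messages of size $\tO(n^{O(1)})$ suffice if and only if $f''$ is doubling.
\end{corollary}

\begin{proof}
For $p>p(f)$, use Theorem~\ref{thm:upper} with $R=\max\{1,n^{(1-2\sigma/p)/3}\}$. For $3/2\le p<p(f)$, Theorem~\ref{thm:lower}(a) shows that every achievable $\rho$ satisfies $\sigma\ge\frac p2(1-3\rho)$. Let $p\to p(f)$. For the last assertion, take $R=1$ in Theorem~\ref{thm:upper}.
\end{proof}

A streaming algorithm with $R$ passes and $s$ bits of memory gives a protocol with at most $2R$ messages of size $s$. So the lower bounds apply to streaming algorithms as well.

\subsection{$\ell_p$ regression}

For $\ell_p$ regression, the bounds hold for the usual relative error, and the parties need not be told $\nabla F(0)$ or $\Gamma$.

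\begin{theorem}\label{thm:lp}
Fix $p>2$, let $n\le s\le n^{p/2}$, and split the rows of $(A,b)$ between two parties. With $\tO(n^{1/3}s^{-2/(3p)})$ messages of size $\tO(s)$, they can find, with probability at least $2/3$, a point $x$ with
\[
\|Ax-b\|_p\le(1+\e)\min_{x'}\|Ax'-b\|_p .
\]
Conversely, achieving approximation factor $2$ with messages of size $s$ requires $\Omega_p(n^{1/3}s^{-2/(3p)}\log^{-7/3}n)$ messages, even when $m=O_p(n^{p/2})$.
\end{theorem}

Thus polylogarithmically many rounds save only polylogarithmic factors over a single Lewis-weight sparsifier \cite{BLM,CP}. With messages of near-linear size, the optimal number of rounds is $n^{(p-2)/(3p)}$ up to logarithmic factors. This is polynomially smaller than the iteration count of \cite{JLS} and of its recent block extension \cite{MP}. The resources differ, however. An iteration in those works is one linear system, whereas our parties retain all the rows they have received and solve convex programs over them.

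\subsection{Discussion of the hypotheses}

Write $D_z(t):=f(z+t)-f(z)-f'(z)t$, so that $\Delta_z(t)=D_z(t)+D_z(-t)$. The hypotheses of the optimization theorem in \cite{JLLS} imply growth $2$. Conversely, Corollary~\ref{cor:class} shows that $\tO(1)$ messages of size $\tO(n)$ can suffice only if $p(f)=2$.

We need not assume symmetry or superlinear growth, because both follow from an upper growth bound that holds at every base point. Equivalences of this kind are familiar from the theory of the Monge--Amp\`ere equation \cite{GH}.

\begin{lemma}\label{lem:doubling}
We have $p(f)<\infty$ if and only if $f''$ is doubling. In that case $p(f)\ge2$, the function $f$ is continuously differentiable, and there is $\theta>1$ such that for all $z,u\in\R$, $t\ne0$, and $\lambda\ge1$:
\begin{enumerate}
\item[(a)] $D_z(t)\asymp\Delta_z(t)>0$;
\item[(b)] $\Delta_z(\lambda t)\gtrsim\lambda^\theta\Delta_z(t)$;
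\item[(c)] $|f'(z+u)-f'(z)|\,|t|\lesssim D_z(u)+\Delta_{z+u}(t)$.
\end{enumerate}
The implicit constants depend only on $f$.
\end{lemma}

\begin{proof}
Let $\mu(z,r):=f''([z-r,z+r])$. For $r>0$ we have $\Delta_z(r)=\int(r-|y-z|)_+\,df''(y)$, so
\[
\tfrac r2\,\mu(z,r/2)\le\Delta_z(r)\le r\,\mu(z,r).
\]
This gives the equivalence. In the doubling case it also gives $\Delta_z(r)\asymp r\mu(z,r)>0$.

Assume that $f''$ is doubling. A subinterval of $I$ of relative length at least $1/10$ then carries a fixed fraction of $f''(I)$. Hence $\mu(z,4r)\ge(1+c)\mu(z,r)$ for some $c>0$. Iterating proves (b) and shows that $f''$ has no atoms. For (a), note that $D_z(t)$ is at least $|t|/2$ times the measure of the interval between $z$ and $z+t/2$.

For (c), let $u\ne0$. We have $|f'(z+u)-f'(z)|\le\mu(z+u,|u|)\lesssim\Delta_{z+u}(u)/|u|$. Since $\Delta_{z+u}(r)/r$ is nondecreasing in $r>0$,
\[
\frac{\Delta_{z+u}(u)}{|u|}\,|t|\le\Delta_{z+u}(u)+\Delta_{z+u}(t).
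\]
Doubling gives $\Delta_{z+u}(u)\asymp|u|\,\mu(z,|u|)\asymp D_z(u)$.

Finally, growth $p$ implies $\mu(z,r)\gtrsim r^{p-1}f''([0,1])$ for $z\in[0,1]$ and $r\le1$. Packing about $1/r$ disjoint intervals and letting $r\to0$ shows that $p\ge2$.
\end{proof}

\paragraph{Examples.}
For $f(z)=|z|^q$ with $q>1$, we have $\Delta_z(t)\asymp t^2(|z|+|t|)^{q-2}$. So $f$ has growth $p(f)=\max\{2,q\}$. By part (b), no Lipschitz loss has a doubling second derivative. This covers the $\ell_1$, Huber, pseudo-Huber, hinge, and logistic losses. The Poisson loss $e^z$ is not doubling either.

\paragraph{Scope.}
Our results concern communication and adaptivity, and we make no claim about running time. The upper bound counts a row as one unit, so measured purely in bits it exceeds the lower bound by the description length of a row. For non-doubling losses we do not prove a matching upper bound. The vector $\nabla F(0)$ is supplied because the linear parts of the two halves of $F$ could otherwise cancel to arbitrary precision. In our hard instances this vector carries no information.

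\paragraph{Comparison to distributed optimization.}
The total communication needed for regression and linear programming is studied in \cite{VWW,GLP}. Pass--space tradeoffs for linear programs in low dimension appear in \cite{AKZ}. Round lower bounds based on chains of coordinates are known for oracle algorithms \cite{Nem} and for distributed algorithms with restricted updates \cite{AS}. Our hard instance is also a chain, but it is hidden among other rows, which lets the bound apply to arbitrary protocols.

\subsection{Where the tradeoff comes from}

\paragraph{The protocol.}
Iterative refinement reduces the problem to the following task. An even convex sum $\Psi$ satisfies $\Psi(x^*)\le1$ at an unknown point $x^*$ of a known halfspace, and we must find a point of that halfspace where $\Psi=O(1)$. The parties first exchange a sample of $N\approx Rs$ rows, which is too small to be a sparsifier. For $\Psi(x)=\|Ax\|_p^p$, its error at $u$ is roughly $\|u\|^p/N$, in a Euclidean norm for which $\|x^*\|^2\le n$.

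We build the solution as an average of $R$ points $z$, using a form of width reduction \cite{CKMST,AKPS}. A point is accepted if $\Psi(z/R)\le1/R$. Otherwise one party sends a cut, and we project $z$ onto it to obtain $z'$. If $\|z-z'\|^2\le n/R$, the sampling error at $(z-z')/R$ is at most $(n/R^3)^{p/2}/N$. Once this is much less than $1/R$, such a short projection cannot satisfy the cut. So every cut reduces $\|z-x^*\|^2$ by $n/R$, and there are only $O(R)$ cuts.

A general loss can grow almost linearly at some scales and like $|t|^p$ at others, and then a suitable Euclidean norm is not available. Section~\ref{sec:sample} replaces its square by a sum of Huber functions. The coordinates on which these functions are linear are few enough to be handled by counting.

\paragraph{The hard instance.}
Take about $s$ disjoint paths through $T\approx R$ layers, one of which starts at a distinguished source. Each layer receives $n/T$ coordinates, in which its vertices are represented by nearly orthogonal vectors. Each edge becomes a row that penalizes $T$ times the potential difference across it. Raising the potential along the distinguished path gives every other row a value of about $T\sqrt{T/n}$. The other paths therefore cost about $s(T^3/n)^{p/2}$ in total. When this is small, a minimizer reveals where the distinguished path ends.

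Classical pointer-chasing bounds \cite{NW} control communication on the order of one layer, which would lose a power of $R$ here. We need a bound in which \emph{every} message may be comparable in size to a layer. We prove it in Sections~\ref{sec:query} and~\ref{sec:lift}.

\subsection{Preliminaries}

Logarithms are to base $2$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In Sections~\ref{sec:sample} and~\ref{sec:upper}, constants may depend on $f$ and $p$. An object is \emph{public} if both parties can compute it from the messages sent so far. We use four standard facts.

\begin{fact}[Dual Sudakov inequality; {\cite[(3.15)]{LT}}]\label{fact:sud}
Let $c_1,\dots,c_m\in\R^d$ have Euclidean norm at most $1$, and let $k\ge1$. The Euclidean ball of radius $\sqrt k$ has a $\frac14$-net of cardinality $m^{O(k)}$ in the seminorm $\max_i|\ip{c_i}\cdot|$.
\end{fact}

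\begin{fact}[$\ell_1$ sparsification; {\cite[Theorem 2.3]{CP}}]\label{fact:l1}
For $c_1,\dots,c_m\in\R^n$ there are weights $\omega_i\ge0$, of which $O(n\log m)$ are nonzero, such that
\[
\sum_i|\ip{c_i}z|\le\sum_i\omega_i|\ip{c_i}z|\le4\sum_i|\ip{c_i}z|\qquad\text{for all }z\in\R^n.
\]
The nonzero weights can be taken to be powers of two between $m^{-O(1)}$ and $m^{O(1)}$.
\end{fact}

For the last sentence, add $1/m$ to every sampling value in the cited theorem and round the resulting weights.

\begin{fact}\label{fact:basis}
Every finite list of vectors in $\R^n$ contains at most $n$ vectors of which all the others are linear combinations with coefficients in $[-1,1]$.
\end{fact}

Indeed, take a basis of the span of maximum volume and apply Cramer's rule.

For a differentiable convex function $\Phi$, let $B_\Phi(z',z):=\Phi(z')-\Phi(z)-\ip{\nabla\Phi(z)}{z'-z}$. A \emph{projection} of $z$ onto a convex set $Q$ is a minimizer of $B_\Phi(\cdot,z)$ over $Q$. The next fact is its first-order optimality condition.

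\begin{fact}\label{fact:proj}
If $z'$ is a projection of $z$ onto $Q$ and $x\in Q$, then $B_\Phi(x,z')\le B_\Phi(x,z)-B_\Phi(z',z)$.
\end{fact}

\section{Sampling below the sparsification threshold}\label{sec:sample}

In this section and the next, we attach a function $\psi_i$ to each row. Anyone who holds row $i$ can evaluate $\psi_i$.

\begin{assumption}\label{ass}
Each $\psi_i:\R\to\R_+$ is even, convex, and vanishes exactly at $0$. There are constants $C_0\ge1$, $\theta>1$, and $p\ge2$ such that
\[
C_0^{-1}\lambda^\theta\psi_i(t)\le\psi_i(\lambda t)\le C_0\lambda^p\psi_i(t)\qquad\text{for all }t\in\R,\ \lambda\ge1.
\]
\end{assumption}

\begin{theorem}\label{thm:sample}
Under Assumption~\ref{ass}, let $\Psi(x):=\sum_i\psi_i(\ip{a_i}x)$, where the sum is over one party's rows, and let $N\ge n$. That party can produce a random message of size $\tO(N)$ describing a closed convex set $K\ni0$ and a continuously differentiable convex function $\Phi\ge0$, with $\Phi(0)=0$ and $\Phi\le1$ on $K$, such that the following holds.

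For every fixed $x^*$ with $\Psi(x^*)\le1$, with probability at least $0.95$ we have $x^*\in K$ and, for all $z,z'\in K$ and $0<\delta\le\frac14$,
\begin{equation}\label{eq:sample}
\min\{1,\Psi(\delta(z-z'))\}\le C\delta^\theta+\frac\Lambda N\Big(n+\big(n\delta^2B_\Phi(z',z)\big)^{p/2}\Big).
\end{equation}
Here $C$ is a constant, and $1\le\Lambda\lesssim(\log m)^{p+5}$ does not depend on $N$.
\end{theorem}

\subsection{Counting large coordinates}

We first analyze sampling for a set of rows that is dominated by a small reference set. The error depends on a truncated quadratic form, so a very large coordinate in the reference set costs only one unit.

\begin{lemma}\label{lem:count}
Let $(v_j)_{j\in S}$ be a list of $4n$ vectors. Let $(v_i)_{i\in G}$ be at most $m$ vectors satisfying $v_iv_i^\top\preceq\sum_{j\in S}v_jv_j^\top$. Define
\[
\tau(u):=\sum_{j\in S}\min\{1,\ip{v_j}u^2\}.
\]
Let $\rho>0$, and let $\xi_i$ be independent, equal to $1/\rho_i$ with probability $\rho_i\ge\min\{1,\rho\}$ and to $0$ otherwise. For every constant $C'$, with probability at least $1-m^{-C'}$, all $u\in\R^n$ satisfy
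\[
\sum_{i\in G}\one\big[|\ip{v_i}u|\ge1\big]\le2\sum_{i\in G}\xi_i\one\big[|\ip{v_i}u|\ge\tfrac12\big]+O\Big(\frac{\log m}\rho\Big)\,\tau(u)\,\one[\tau(u)\ge1].
\]
\end{lemma}

\begin{proof}
The claim is trivial if $\rho\ge1$, so assume $\rho<1$. By hypothesis, $v_i=\sum_{j\in S}c_{ij}v_j$ for some $c_i\in\R^{4n}$ with $\|c_i\|_2\le1$. Thus $\ip{v_i}u=\ip{c_i}t$, where $t_j:=\ip{v_j}u$. If $\tau(u)<1$, then $\|t\|_2<1$ and the left side is zero.

Otherwise, let $k:=\lceil\tau(u)\rceil\le2\tau(u)$. Write $t=t'+t''$, where $t''$ consists of the entries of magnitude at least $1$. Then $\|t'\|_2^2\le k$, and $t''$ has at most $k$ nonzero entries. Round $t'$ to a point $\hat t$ of the net in Fact~\ref{fact:sud}, and define
\[
P:=\{i\in G:|\ip{c_i}{\hat t+t''}|\ge\tfrac34\}.
\]
This set contains every $i$ with $|\ip{v_i}u|\ge1$, and all its elements satisfy $|\ip{v_i}u|\ge\frac12$.

For each $k$, only $m^{O(k)}$ sets $P$ can arise. There are $m^{O(k)}$ choices for $\hat t$ and the support of $t''$. Once these are fixed, $P$ is determined by the signs of $2m$ affine functions of at most $k$ variables, which have at most $(4m+1)^k$ sign patterns.

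For a fixed $P$, the Chernoff bound gives $\Pr[\sum_{i\in P}\xi_i\le|P|/2]\le e^{-\rho|P|/8}$. Take a union bound over all $k\ge1$ and all corresponding $P$ with $|P|\ge Ck\log(m)/\rho$, where $C$ is a large constant. The smaller sets are covered by the error term.
\end{proof}

\subsection{Construction and analysis of the sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
If $N\ge m$, send every row and take $K=\{\Psi\le1\}$ and $\Phi=0$. Since $(z-z')/2\in K$, lower growth gives \eqref{eq:sample}. Now assume $N<m$.

\paragraph{Groups.}
As in \cite{JLLS}, we use different geometries at different scales. We find them by uniform sampling, in the manner of \cite{CLM}. Let $e$ range over the powers of two in $[m^{-2}/2,1]$. For each $e$, define $r_i>0$ by $\psi_i(r_i)=e$ and put $v_i:=a_i/r_i$. Start with $I$ equal to the set of all the party's rows, and repeat the following until $I$ is empty.
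\begin{enumerate}
\item Draw a list $S$ of $4n$ independent uniform elements of $I$.
\item Let $G:=\{i\in I:v_iv_i^\top\preceq\sum_{j\in S}v_jv_j^\top\}$.
\item Record the \emph{group} $(e,I,S,G)$, and replace $I$ by $I\setminus G$.
\end{enumerate}
Among $4n+1$ vectors, one fails to be dominated by the other $4n$ exactly when its leverage score exceeds $1/2$. At most $2n$ of them do so. By exchangeability, $\E|I\setminus G|\le|I|/2$. Hence, for a suitable $J=O(\log^2m)$, at most $J$ groups are formed in total with probability at least $0.99$.

Let $\rho_i$ be the least power of two that is at least $\min\{1,N/|I|\}$ for every group with $i\in G$. Draw $\xi_i$ as in Lemma~\ref{lem:count}, and set $\tilde\Psi(x):=\sum_i\xi_i\psi_i(\ip{a_i}x)$. Since $\sum_i\rho_i\le2JN$, at most $200JN$ rows are sampled with probability at least $0.99$.

The message lists the sampled rows with their $\rho_i$, and it lists $e$, $|I|$, and the rows of $S$ for every group. If either of the two size limits would be exceeded, the party stops and sends $K=\{0\}$, $\Phi=0$.

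\paragraph{The set $K$.}
Let $\phi(t):=|t|^p$ for $|t|\le1$ and $\phi(t):=p|t|-p+1$ otherwise. This function is convex. Upper growth for $|t|\le1$ and convexity for $|t|\ge1$ give $\psi_i(r_it)\gtrsim e\,\phi(t)$. Therefore $\sum_i\phi(\ip{v_i}{x^*})\lesssim1/e$.

For each group let $\kappa:=C_1Jn/(e|I|)$, where $C_1$ is a large constant, and define
\[
K:=\Big\{z:\ \tilde\Psi(z)\le100,\ \ \sum_{j\in S}\phi(\ip{v_j}z)\le\kappa\text{ for every group}\Big\}.
\]
By Markov's inequality, $x^*$ violates the first constraint with probability at most $0.01$. It violates each group's constraint with probability at most $1/(100J)$, conditionally on the earlier groups.

\paragraph{The function $\Phi$.}
Let $h(t):=t^2$ for $|t|\le1$ and $h(t):=2|t|-1$ otherwise. For each group let $\kappa':=(4n)^{1-2/p}\kappa^{2/p}$. If $z\in K$, then $\sum_{j\in S}h(\ip{v_j}z)\le\kappa'+\kappa$. This follows from H\"older's inequality on the terms with $|\ip{v_j}z|\le1$ and from $h\le\phi$ on the others. So the function
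\[
\Phi(z):=\frac1J\sum_{\text{groups}}\frac1{\kappa'+\kappa}\sum_{j\in S}h(\ip{v_j}z)
\]
is at most $1$ on $K$.

\paragraph{The error bound.}
With probability at least $0.99$, the conclusion of Lemma~\ref{lem:count} holds for every group with $\rho=N/|I|$. The five failure probabilities sum to at most $0.05$. Assume that no failure occurs.

Fix $z,z'\in K$, and let $u:=\delta(z-z')$ and $\beta:=J\delta^2B_\Phi(z',z)$. In each group, at most $2\kappa$ elements $j\in S$ have $|\ip{v_j}z|>1$ or $|\ip{v_j}{z'}|>1$. For every other $j$, the Bregman divergence of $h$ between these two values equals $\ip{v_j}{z-z'}^2$. Hence
\[
\tau(u)\le(2+\beta)\kappa+\beta\kappa'.
\]
If $\tau(u)\ge1$ and the second summand is the larger one, then $1\le\tau(u)\le2\beta\kappa'\le(2\beta\kappa')^{p/2}$. So in all cases,
\[
\tau(u)\one[\tau(u)\ge1]\le2(2+\beta)\kappa+(2\beta\kappa')^{p/2}\lesssim\frac\kappa n\big(n+(n\beta)^{p/2}\big),
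\]
where we used $n\beta\le1+(n\beta)^{p/2}$. Since $e|I|\kappa=C_1Jn$, the error term of Lemma~\ref{lem:count}, multiplied by $e$, is
\[
O\Big(\frac{J\log m}N\Big)\big(n+(n\beta)^{p/2}\big).
\]

Every $y\ge0$ satisfies $\min\{1,y\}\le m^{-2}+2\sum_ee\one[y\ge e]$ and $\sum_ee\one[y\ge e]\le2y$. At scale $e$, we have $|\ip{v_i}u|\ge1$ if and only if $\psi_i(\ip{a_i}u)\ge e$. Summing Lemma~\ref{lem:count} over the groups therefore gives
\[
\min\{1,\Psi(u)\}\le\frac1m+8\tilde\Psi(2u)+O\Big(\frac{J^2\log m}N\Big)\big(n+(n\beta)^{p/2}\big).
\]
Finally, $1/m\le1/N$, and $\tilde\Psi(2u)\le C_0(4\delta)^\theta\,\tilde\Psi(\frac{z-z'}2)\lesssim\delta^\theta$. This proves \eqref{eq:sample} with $\Lambda\asymp J^{2+p/2}\log m$.
\end{proof}

\section{Protocols for generalized linear models}\label{sec:upper}

\subsection{Width reduction}

For $P\in\{A,B\}$, let $\Psi^P(x)$ be the sum of $\psi_i(\ip{a_i}x)$ over the rows of party $P$. Let $\Psi:=\Psi^A+\Psi^B$.

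\begin{theorem}\label{thm:feas}
Under Assumption~\ref{ass}, let $H$ be a public closed halfspace and let $R\ge1$. There is a protocol with $O(R)$ messages of size $\tO(n+(n/R^3)^{p/2})$ that either reports failure or produces a public point $y\in H$ with $\Psi(y)\le C_2$, where $C_2\ge1$ is a constant. If some $x^*\in H$ satisfies $\Psi(x^*)\le1$, it reports failure with probability at most $0.1$.
\end{theorem}

After the initial sample, all rows are sent in order to describe seminorms of the form
\[
L_y^P(z):=\sum_{i\text{ held by }P}\frac{\psi_i(\ip{a_i}y)}{|\ip{a_i}y|}\,|\ip{a_i}z|,
\]
with the convention $0/0=0$. If $y$ is public, Fact~\ref{fact:l1} lets party $P$ describe a seminorm $\tilde L_y^P$ with $L_y^P\le\tilde L_y^P\le4L_y^P$ in one message of size $\tO(n)$.

\begin{lemma}\label{lem:ineq}
Let $C_3:=2^pC_0$. For all $y,z\in\R^n$ and $\lambda>0$,
\begin{align}
\lambda L_y^P(z)&\le\Psi^P(y)+\Psi^P(\lambda z),\label{eq:young}\\
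\Psi^P(y+z)&\le\Psi^P(y)+C_3\big(L_y^P(z)+\Psi^P(z)\big).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
We argue term by term. Let $a,t>0$. Since $\psi_i(t)/t$ is nondecreasing, $\frac{\psi_i(a)}a\,t\le\psi_i(a)+\psi_i(t)$. This gives \eqref{eq:young}. If $t\le a$, convexity gives $\psi_i(a+t)\le\psi_i(a)+\frac ta\psi_i(2a)$. If $t>a$, then $\psi_i(a+t)\le\psi_i(2t)$. These give \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feas}]
We may assume that $R$ is an integer larger than a suitable constant. Set
\[
\alpha:=1/R,\qquad N:=2\Lambda R\big(n+(n/R^3)^{p/2}\big),\qquad M_t:=(1+5C_3\alpha)^t .
\]
Each party sends the message of Theorem~\ref{thm:sample}, divided into $R$ pieces. This makes $K:=K^A\cap K^B$ and $\Phi:=\Phi^A+\Phi^B$ public. All projections below use $B_\Phi$, with ties broken by a common rule.

Start with $y=z=0$. For $t=0,\dots,R-1$, do the following.
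\begin{enumerate}
\item Each party $P$ sends $\tilde L_y^P$. Let
\[
Q:=H\cap K\cap\{z':\tilde L_y^P(z')\le4M_t\text{ for both }P\},
\]
and replace $z$ by its projection onto $Q$.
\item While some party $P$ has $\Psi^P(\alpha z)>\alpha$, that party sends $\tilde L:=\tilde L^P_{\alpha z}$, and $z$ is replaced by its projection onto
\[
Q\cap\{z':\tilde L(z')\le\tilde L(z)/2\}.
\]
We call this a \emph{cut}.
\item Replace $y$ by $y+\alpha z$.
\end{enumerate}
The parties report failure if a projection does not exist or if the total number of cuts exceeds $2R$. The bounds on communication follow.

\paragraph{The output.}
The final $y$ is an average of $R$ points of $H$, so it lies in $H$. We claim that $\Psi^P(y)+1\le M_t$ at the start of iteration $t$. This is true for $t=0$. In step 3 we have $L_y^P(z)\le4M_t$ and $\Psi^P(\alpha z)\le\alpha$, so \eqref{eq:step} gives
\[
\Psi^P(y+\alpha z)+1\le M_t+C_3\alpha(4M_t+1)\le M_{t+1}.
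\]
Thus the output satisfies $\Psi(y)\le C_2:=2e^{5C_3}$.

\paragraph{Projections exist.}
Suppose that $x^*\in H$ and $\Psi(x^*)\le1$. With probability at least $0.9$, the conclusion of Theorem~\ref{thm:sample} holds for both parties. We show that the protocol then does not fail.

Every $z'\in K$ has $B_{\Phi^P}(z',0)=\Phi^P(z')\le1$. So \eqref{eq:sample} shows that $\Psi^P(\delta z')<1$ for both parties and a fixed small $\delta>0$. As the $a_i$ span $\R^n$, the set $K$ is compact. It now suffices to show that $x^*$ lies in every set onto which we project.

By \eqref{eq:young} with $\lambda=1$, we have $\tilde L_y^P(x^*)\le4M_t$, so $x^*\in Q$. At a cut, let $E:=\Psi^P(\alpha z)>\alpha$. Since $L^P_{\alpha z}(\alpha z)=E$, we have $\alpha\tilde L(z)\ge E$. Also $\Psi^P(16\alpha x^*)\le C_0(16\alpha)^\theta\le\alpha$, because $\theta>1$ and $R$ is large. Hence \eqref{eq:young} with $\lambda=16$ gives
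\[
\alpha\tilde L(x^*)\le\tfrac14\big(E+\Psi^P(16\alpha x^*)\big)\le E/2\le\alpha\tilde L(z)/2 .
\]

\paragraph{There are few cuts.}
Suppose that a cut moves $z$ to $z'$. Then $\tilde L(z-z')\ge\tilde L(z)/2$, and so $L^P_{\alpha z}(\alpha(z-z'))\ge E/8$. Another application of \eqref{eq:young} with $\lambda=16$ gives
\[
\Psi^P(16\alpha(z-z'))\ge E>\alpha .
\]
Apply \eqref{eq:sample} with $\delta=16\alpha$, absorbing the factor $16^p$ into the definition of $\Lambda$. If $B_{\Phi^P}(z',z)\le\alpha$, the right side is at most
\[
C(16\alpha)^\theta+\frac\Lambda N\big(n+(n\alpha^3)^{p/2}\big)\le\alpha,
\]
a contradiction. Thus $B_\Phi(z',z)>\alpha$.

By Fact~\ref{fact:proj}, each cut decreases $B_\Phi(x^*,z)$ by more than $\alpha$, and step 1 never increases it. Its initial value is $\Phi(x^*)\le2$. So there are at most $2R$ cuts.
\end{proof}

\subsection{Iterative refinement}

The outer loop follows \cite{AKPS,JLLS}. We must also transmit gradients using only rows and bits.

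\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $x\in\R^n$, let $y_i:=\ip{a_i}x-b_i$ and
\[
\mathcal D_x(u):=F(x+u)-F(x)-\ip{\nabla F(x)}u=\sum_iw_iD_{y_i}(\ip{a_i}u).
\]
By Lemma~\ref{lem:doubling}, $\mathcal D_x(\eta u)\lesssim\eta^\theta\mathcal D_x(u)$ for $0<\eta\le1$. Choose a constant $\eta_0$ with $\mathcal D_x(\eta_0u)\le\frac{\eta_0}2\mathcal D_x(u)$. If $F(x+u)\le F(x)$, then $\ip{\nabla F(x)}u\le-\mathcal D_x(u)$, and so $F(x+\eta_0u)\le F(x)-\frac{\eta_0}2\mathcal D_x(u)$. Therefore
\begin{equation}\label{eq:level}
F(x+u)\le F(x)\quad\Longrightarrow\quad\mathcal D_x(u)\lesssim F(x)-\inf F .
\end{equation}

The parties maintain a public point $x$ with $F(x)\le F(0)$ and a number $\gamma$, which is meant to bound $F(x)-\inf F$. They begin with $x=0$ and $\gamma=\Gamma$, and they stop when $\gamma\le\e\Gamma$. In each step they use
\[
\psi_i(t):=\frac{w_i\Delta_{y_i}(t)}{C_4\gamma}
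\]
for a large constant $C_4$. These functions satisfy Assumption~\ref{ass}, and $\mathcal D_x\asymp C_4\gamma\Psi$.

\paragraph{Sending the gradient.}
We have $\nabla F(x)=\nabla F(0)+\sum_ic_ia_i$, where $c_i:=w_i(f'(y_i)-f'(-b_i))$ can be computed from row $i$ and $x$. By Fact~\ref{fact:basis}, each party can write its share of this sum as a combination of at most $n$ of its vectors $c_ia_i$, with coefficients in $[-m,m]$. It sends those rows, together with the coefficients rounded to within $\zeta$.

Let $\tilde g$ be the resulting public estimate. Lemma~\ref{lem:doubling}(c) gives
\begin{equation}\label{eq:grad}
|\ip{\tilde g-\nabla F(x)}u|\le\zeta\sum_i|c_i\ip{a_i}u|\lesssim\zeta\big(\mathcal D_0(x)+\gamma\Psi(u)\big),
\end{equation}
and $\mathcal D_0(x)\lesssim\Gamma$ by \eqref{eq:level}. Taking $\zeta$ to be a small constant times $\e$ makes the error at most $\gamma/8$ whenever $\Psi(u)\le C_2$. The messages have size $O(n\log(m/\e))$.

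\paragraph{Taking a step.}
Run Theorem~\ref{thm:feas} with $H:=\{u:\ip{\tilde g}u\le-3\gamma/8\}$, repeating it up to $O(\log(1/\e))$ times until it returns a point $u$. Such a point has $\ip{\nabla F(x)}u\le-\gamma/4$ and $\mathcal D_x(u)\lesssim\gamma$. For a small constant $\eta$, it follows that
\[
F(x+\eta u)\le F(x)-\eta\gamma/4+O(\eta^\theta\gamma)\le F(x)-\eta\gamma/8 .
\]
In this case the parties replace $x$ by $x+\eta u$. If every run fails, they halve $\gamma$.

Suppose that $\gamma/2<F(x)-\inf F\le\gamma$, and choose $u^*$ with $F(x+u^*)\le F(x)-\gamma/2$. By \eqref{eq:level}, $\Psi(u^*)\le1$ if $C_4$ is large enough. Also $\ip{\nabla F(x)}{u^*}\le-\gamma/2$, so $u^*\in H$. Thus each run succeeds with probability at least $0.9$.

While $F(x)-\inf F\le\gamma$ holds, there are at most $8/\eta+1$ steps for each value of $\gamma$, and hence $O(\log(1/\e))$ steps in total. The parties stop if this limit is exceeded. By a union bound, with probability at least $2/3$ they never halve $\gamma$ incorrectly, and the final $x$ has the required accuracy.
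\end{proof}

\subsection{Application to $\ell_p$ regression}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lp}]
Let $F(x):=\|Ax-b\|_p^p$. Each party applies Fact~\ref{fact:basis} to its vectors $(a_i,b_i)\in\R^{n+1}$ and sends the selected rows. The sum $F_0$ of the corresponding terms satisfies $F_0\le F\le m(n+1)^pF_0$. Let $x_0$ minimize $F_0$, and let $\Gamma:=m(n+1)^pF_0(x_0)$. Then
\[
F(x_0)\le\Gamma\le m(n+1)^p\min F .
\]
If $\Gamma=0$, output $x_0$. Otherwise run the preceding protocol from $x_0$, with accuracy $\e/(m(n+1)^p)$ and $R=n^{1/3}s^{-2/(3p)}$.

To send a gradient, use $\nabla F(x)=\sum_ic_ia_i$ with $c_i=f'(y_i)-f'(0)$. Lemma~\ref{lem:doubling}(c) with $z=0$ gives \eqref{eq:grad} with $\mathcal D_0(x)$ replaced by $F(x)\le\Gamma$. So no side information is needed.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $k\ge6$ and $W:=2^k$. A \emph{butterfly} acts on $\{0,1\}^k$ in $k$ levels. At level $j$, the strings are grouped into pairs that differ only in coordinate $j$. Each pair has a \emph{switch bit}, and the two strings are exchanged if that bit is $1$.

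For each input $u$ and output $v$, there is exactly one possible route from $u$ to $v$, and it prescribes the values of $k$ switches. Every switch lies on $2W$ of these $W^2$ routes.

We compose $L$ butterflies, which have $M:=LkW/2$ switches in total. Let $q_0:=0^k$, and let $q_i$ be its image after $i$ butterflies. The \emph{path problem} is to find the first six bits of $q_L$.

\subsection{Following a path with parallel queries}\label{sec:query}

\begin{lemma}\label{lem:query}
Let $L=32R+1$, and let the switch bits be independent and uniform. Suppose that a randomized algorithm queries them in $R$ batches and solves the path problem with probability at least $0.8$. Then its expected number $Q$ of queries is at least $RW/4$.
\end{lemma}

\begin{proof}
The \emph{view} at time $t$ consists of the algorithm's coins and answers through batch $t$. Let $\mu_t^i$ be the law of $q_i$ given this view. The unqueried bits are still independent and uniform, so $\mu_t^{i+1}=\mu_t^iP_t^i$ for a doubly stochastic matrix $P_t^i$.

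Fix $1\le i<L$. Call $u$ \emph{heavy} at time $t$ if $\mu_t^i(u)\ge4/W$. Since $\mu_0^i$ is uniform, nothing is heavy at time $0$. Call $u$ \emph{blocked} at time $t$ if more than $W/4$ of the routes from $u$ through butterfly $i+1$ contain a switch queried by time $t$. If $Q_i$ switches of that butterfly are eventually queried, then at most $8Q_i$ strings are ever blocked.

\paragraph{Heavy, unblocked strings are rare.}
Define $\Xi(\mu):=\sum_u(\mu(u)-2/W)_+\in[0,1]$. Write $\mu=\mu_t^i$ and $P=P_t^i$. Let $U:=\{v:(\mu P)(v)>2/W\}$, so that $|U|<W/2$. Since $P$ is doubly stochastic,
\[
\Xi(\mu P)=\sum_u\big(\mu(u)-2/W\big)P(u,U)\le\sum_u\big(\mu(u)-2/W\big)_+P(u,U).
\]
A route with no queried switch has probability exactly $1/W$. So if $u$ is not blocked, $1-P(u,U)\ge\frac34-\frac12$. It follows that
\[
\Xi(\mu_t^i)-\Xi(\mu_t^{i+1})\ge\tfrac18\,\mu_t^i\{u:u\text{ is heavy and not blocked at time }t\}.
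\]
Summing over $i$ and $t$ and taking expectations gives
\begin{equation}\label{eq:heavy}
\sum_{i=1}^{L-1}\sum_{t=1}^R\Pr[q_i\text{ is heavy and not blocked at time }t]\le8R .
\end{equation}

\paragraph{Strings blocked in advance are rarely on the path.}
Suppose that $q_i$ is blocked when it first becomes heavy. Then it became blocked at some time $t$ although it was not heavy at time $t-1$. The strings that become blocked at time $t$ are determined by the view at time $t-1$ and fresh coins. So this event has probability at most $(4/W)\cdot8\,\E Q_i$. Together with \eqref{eq:heavy}, this gives
\begin{equation}\label{eq:total}
\sum_{i=1}^{L-1}\Pr[q_i\text{ is heavy at time }R]\le8R+32Q/W .
\end{equation}

\paragraph{Success forces heavy strings.}
The output specifies $W/64$ strings that include $q_L$ with probability at least $0.8$. A doubly stochastic matrix cannot increase $\sum_u(\mu(u)-4/W)_+$. Hence, for every $i$,
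\[
\Pr[q_i\text{ is heavy at time }R]\ge\E\sum_u\big(\mu_R^i(u)-\tfrac4W\big)_+\ge\E\sum_u\big(\mu_R^L(u)-\tfrac4W\big)_+\ge0.8-\tfrac4{64}>\tfrac12 .
\]
So the left side of \eqref{eq:total} is at least $16R$, which proves the lemma.
\end{proof}

\subsection{Following a path with messages}\label{sec:lift}

Let $\ell\ge10\log M$ be an integer. For each switch $e$, give Alice a string $X_e\in\{0,1\}^\ell$ and Bob a string $Y_e\in\{0,1\}^\ell$, all independent and uniform. The switch bit is $Z_e:=\ip{X_e}{Y_e}\bmod2$.

\begin{lemma}\label{lem:lift}
Let $L=32R+1$. Suppose that a protocol has $R$ alternating messages of $c$ bits each, and that its last message contains a correct answer to the path problem with probability at least $0.9$. Then $c\ge\ell W/50$.
\end{lemma}

This is an instance of query-to-communication lifting \cite{GLMWZ,GPW,CFKMP}. Because our inputs are uniform, a short proof using the density-restoring partitions of \cite{GPW} suffices.

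\begin{proof}
Fix the protocol's random bits by averaging. Say that a set of inputs for Alice is \emph{dense} on $E\subseteq[M]$ if a uniform element $X$ of the set satisfies $\Pr[X_I=a]\le2^{-0.9\ell|I|}$ for all $I\subseteq E$ and all $a$. The definition for Bob is the same.

\paragraph{Refining the protocol.}
We extend the messages, obtaining histories $H_t$ that determine sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq[M]$. Suppose that Alice speaks at time $t$; Bob's turns are symmetric. She first announces $X_e$ for all $e\in S_{t-1}$ for which she has not yet done so. She then sends her original message. Let $\mathcal X$ be the set of her inputs consistent with everything so far.

Partition $\mathcal X$ as follows. While the remaining set $\mathcal X'$ is nonempty, choose a maximal, possibly empty, set $I\subseteq[M]\setminus S_{t-1}$ for which some value $a$ has $\Pr_{\mathcal X'}[X_I=a]\ge2^{-0.9\ell|I|}$. Remove the part $\{X\in\mathcal X':X_I=a\}$. By maximality, this part is dense outside $S_{t-1}\cup I$. Alice announces the part containing her input, which also announces $X_I$. We set $S_t:=S_{t-1}\cup I$.

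Given $H_t$, the two inputs are independent and uniform on sets that are dense outside $S_t$.

\paragraph{Few switches are fixed.}
Define Alice's \emph{deficiency} as $\ell$ times the number of her unannounced coordinates, minus the logarithm of the number of her consistent inputs. It is nonnegative and initially zero. Announcing coordinates in $S_{t-1}$ does not increase it in expectation. Her original message increases it by at most $c$ in expectation.

Announcing the part changes it by at most $-0.1\ell|I|+\log(|\mathcal X|/|\mathcal X'|)$, where $\mathcal X'$ is the set from which that part was removed. The last term has expectation at most $\int_0^1\log(1/u)\,du<2$. Summing over both parties gives
\begin{equation}\label{eq:fixed}
\E|S_R|\le10R(c+2)/\ell .
\end{equation}

\paragraph{The other switches remain hidden.}
Condition on $H_{t-1}$, and suppose that Alice speaks next. For nonempty $I\subseteq[M]\setminus S_{t-1}$, density and Parseval's identity give
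\[
\E_X\big(\E_Y(-1)^{\ip{X_I}{Y_I}}\big)^2\le2^{-0.9\ell|I|}\cdot2^{\ell|I|}\sum_a\Pr[Y_I=a]^2\le2^{-0.8\ell|I|}.
\]
Summing over $I$, the conditional law of $(Z_e)_{e\notin S_{t-1}}$ given $X$ has expected $\chi^2$ divergence from uniform at most $(1+2^{-0.8\ell})^M-1\le2M^{-7}$. Its expected total variation distance from uniform is therefore at most $M^{-3}$.

Bob has announced $Y_e$ for all $e\in S_{t-1}$. So both $Z_{S_{t-1}}$ and $H_t$ are functions of $H_{t-1}$ and $X$. Consequently, the law of $(H_t,Z)$ changes by at most $M^{-3}$ in total variation if the bits outside $S_{t-1}$ are resampled uniformly.

\paragraph{The simulation.}
In batch $t$, a query algorithm draws $H_t$ from its conditional law given $(H_{t-1},Z_{S_{t-1}})$, choosing an arbitrary extension of $H_{t-1}$ if that law is undefined. It then queries $S_t\setminus S_{t-1}$.

Compare the laws of $(H_t,Z)$ in the protocol and in this algorithm, run on uniform $Z$. Consider the random map that draws $H_t$ as above and resamples the bits outside $S_{t-1}$. It takes the algorithm's law at time $t-1$ exactly to its law at time $t$. It does the same for the protocol up to an error of $M^{-3}$. By induction, the two laws at time $R$ are within $RM^{-3}\le M^{-2}$.

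The algorithm thus succeeds with probability at least $0.8$. By \eqref{eq:fixed}, it makes at most $10R(c+2)/\ell+1$ queries in expectation. Lemma~\ref{lem:query} says that this is at least $RW/4$. Since $W\ge64$ and $\ell\ge60$, the claim follows.
\end{proof}

\subsection{Embedding the path in a generalized linear model}

We first find a location and a scale at which the loss is flat enough to tolerate the other paths. The argument is the usual one for P\'olya peaks.

\begin{lemma}\label{lem:peak}
Suppose that $f$ does not have growth $p$, or that $f(z)=|z|^p$. For every integer $j_0\ge1$, there are $z\in\R$ and $r>0$ with $\Delta_z(r)>0$ such that $\psi(t):=\Delta_z(rt)/\Delta_z(r)$ satisfies
\[
\psi(2^{-j})\le2^{-jp}\qquad\text{for }0\le j\le j_0 .
\]
\end{lemma}

\begin{proof}
For $|z|^p$, take $z=0$. In the other case, suppose that the conclusion fails for some $j_0$. Then whenever $\Delta_z(r)>0$, some $1\le j\le j_0$ has $\Delta_z(2^{-j}r)>2^{-jp}\Delta_z(r)$. Let $t>0$ and $\lambda\ge1$ satisfy $\Delta_z(\lambda t)>0$. Iterate from $r=\lambda t$ until the radius is first at most $t$. It is then at least $2^{-j_0}t$, so $\Delta_z(t)\ge(2^{j_0}\lambda)^{-p}\Delta_z(\lambda t)$. Thus $f$ has growth $p$, a contradiction.
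\end{proof}

The function $\psi$ is even and convex, with $\psi(0)=0$ and $\psi(1)=1$. Hence $\psi(t)\ge|t|$ for $|t|\ge1$, and for all $t$,
\begin{equation}\label{eq:psi}
\psi(t)\ge|t|-1,\qquad\psi(t)-t/2\ge-1/2 .
\end{equation}
Up to an additive constant, a term $\psi(\ip ax)$ consists of two rows of \eqref{eq:glm}, with vectors $\pm ra$ and a common offset and weight. Their contributions to $\nabla F(0)$ cancel.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $L:=32(R+2)+1$ and $\ell:=\lceil10\log(Mn)\rceil$. The width $W=2^k$ and the function $\psi$ are chosen at the end.

\paragraph{Layers.}
Let $V:=\{0,1\}^k\times\{0,1\}$. Consider a butterfly level that acts on coordinate $j$, and let $e(q)$ be the switch of the pair containing $q$. For each $i=1,\dots,\ell$, apply the following three maps to $(q,h)\in V$, with addition modulo $2$:
\begin{enumerate}
\item add $X_{e(q),i}$ to $h$;
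\item add $hY_{e(q),i}$ to coordinate $j$ of $q$;
\item add $X_{e(q),i}$ to $h$.
\end{enumerate}
Since $e(q)$ does not depend on coordinate $j$, each map is a permutation known to one party. Starting with $h=0$, these $3\ell$ maps add $Z_{e(q)}$ to coordinate $j$ and restore $h=0$.

The whole network therefore becomes a sequence of $T:=3\ell kL$ permutations $\pi_1,\dots,\pi_T$ of $V$. If $v_0:=(q_0,0)$ and $v_t:=\pi_t(v_{t-1})$, then $v_T=(q_L,0)$. Let $U\subseteq V$ be the set on which a given one of the first six bits is zero. We build an instance whose solution decides whether $v_T\in U$.

\paragraph{Rows.}
Let $d:=\lfloor n/(T+1)\rfloor$. Random sign vectors give unit vectors $u_v\in\R^d$, for $v\in V$, whose pairwise inner products have magnitude at most $\nu:=C\sqrt{k/d}$. Fix such vectors, and divide the first $(T+1)d$ coordinates of $x$ into blocks $x_0,\dots,x_T\in\R^d$.

Let $\chi(x):=\ip{u_{v_0}}{x_0}$ and $\lambda:=400(T+1)$. For a constant $\delta>0$, define
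\[
\mathcal P(x):=\frac1{T+1}\Bigg[\sum_{t=1}^T\sum_{v\in V}\psi\Big(\lambda\big(\ip{u_v}{x_{t-1}}-\ip{u_{\pi_t(v)}}{x_t}\big)\Big)+\sum_{v\in U}\psi\big(\lambda\ip{u_v}{x_T}\big)\Bigg]+\frac\delta{2n}\sum_{i=1}^n\psi(x(i)).
\]
The last sum runs over the coordinates of $x$ and ensures that the rows span $\R^n$. The rows involving $\pi_t$ go to the party who knows $\pi_t$, and Alice takes all other rows. We will arrange that
\begin{equation}\label{eq:flat}
2W\,\psi\big(50(T+1)\nu\big)\le\delta/2 .
\end{equation}
The construction then has two properties.
\begin{enumerate}
\item[(i)] If $v_T\notin U$, some $x$ has $\chi(x)=1/16$ and $\mathcal P(x)\le\delta$.
\item[(ii)] If $v_T\in U$, every $x$ satisfies $|\chi(x)|\le(1+\mathcal P(x))/400$.
\end{enumerate}
For (i), take $x_t=u_{v_t}/16$ and set any remaining coordinates to zero. The terms along the path vanish. Since the $\pi_t$ are permutations, every other term in the brackets involves only vertices off the path. Its argument is therefore at most $\lambda\nu/8=50(T+1)\nu$ in magnitude. There are at most $2W(T+1)$ such terms, so \eqref{eq:flat} gives (i).

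For (ii), the arguments of the $T+1$ terms along the path sum to $\lambda\chi(x)$. Jensen's inequality and \eqref{eq:psi} give $\mathcal P(x)\ge\psi(400\chi(x))\ge400|\chi(x)|-1$.

\paragraph{The instance.}
Take $\delta:=1/200$ and
\[
F(x):=\psi(\chi(x))-\chi(x)/2+\mathcal P(x).
\]
Up to an additive constant, this has the form \eqref{eq:glm} with $m=O(WT+n)$. We have $F(0)=0$ and $F\ge-1/2$, so $\Gamma=1$ is valid. The information supplied in Definition~\ref{def:model} does not depend on $X$ or $Y$.

Let $F(x)\le\inf F+1/200$. If $v_T\notin U$, then $\psi(1/16)\le1/64$ and (i) give $\inf F\le-1/100$. So $F(x)\le-1/200$, which forces $\chi(x)\ge1/100$. If $v_T\in U$, then $F(x)\le1/200$ and \eqref{eq:psi} give $\mathcal P(x)\le1$. So $\chi(x)\le1/200$ by (ii). Thus Alice's output decides whether $v_T\in U$.

Run a constant number of copies in parallel for each of the six bits, and take majorities. With at most two more messages, Alice announces an answer to the path problem that is correct with probability at least $0.9$. Every row comes from a fixed list of $O(TW^2+n)$ possibilities, so it can be named with $O(\ell)$ bits. The combined messages therefore have $O(s\ell)$ bits, and Lemma~\ref{lem:lift} gives
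\[
s\gtrsim W
\]
with a universal constant. It remains to satisfy \eqref{eq:flat} and $\psi(1/16)\le1/64$ with $W$ large.

\paragraph{Parameters for (a).}
Let $\omega:=n/(R^3\log^7n)$. Since $s\ge1$, we may assume that $\omega$ exceeds a large constant depending on $p$. Let $W$ be the largest power of two that is at most $c'\omega^{p/2}$, where $c'=c'(p,\delta)\le1$ is small. Then $k,\ell=O_p(\log n)$ and $T=O_p(R\log^2n)$. In particular $T+1\le n/2$, and
\[
(T+1)\nu\lesssim\sqrt{T^3k/n}=O_p(\omega^{-1/2}).
\]
Take $\psi$ from Lemma~\ref{lem:peak}, with $j_0\ge4$ so large that $2^{-j_0}\le50(T+1)\nu$. Then $\psi(1/16)\le2^{-4p}\le1/64$. Also $\psi(t)\le(2t)^p$ for $2^{-j_0}\le t\le1$. So the left side of \eqref{eq:flat} is $O_p(W\omega^{-p/2})$, which is at most $\delta/2$ for small $c'$. Finally, $m=O(WT+n)=O_p(n^{p/2}+n)$.

\paragraph{Parameters for (b).}
Let $k:=\lfloor c'(n/R^3)^{1/7}\rfloor$ for a small universal $c'$. If the constant $c$ in the statement is small enough, then $k\ge6\log n$. Hence $\ell=O(k)$, $T=O(Rk^2)$, and
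\[
50(T+1)\nu=O\big(\sqrt{R^3k^7/n}\big)\le1/2 .
\]
Since $f''$ is not doubling, Lemma~\ref{lem:peak} applies with $p=k+20$ and $j_0=4$. It gives $\psi(1/2)\le2^{-20}/W$, which implies both requirements.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lp}]
Use the construction for (a) with $\psi(t)=|t|^p$ and $\delta:=64^{-p}$. The function
\[
F(x):=|\chi(x)-\tfrac1{16}|^p+\mathcal P(x)
\]
has the form $\|Ax-b\|_p^p$. Suppose that $F(x)\le2^p\min F$. If $v_T\notin U$, then (i) gives $|\chi(x)-\frac1{16}|\le\frac1{32}$. If $v_T\in U$, then $\mathcal P(x)\le2^pF(0)\le1$, and (ii) gives $\chi(x)\le\frac1{200}$. So $x$ again decides whether $v_T\in U$, and the same argument gives $s\ge c_p(n/(R^3\log^7n))^{p/2}$. Solving for $R$ completes the proof.
\end{proof}

\end{document}
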